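# Perfect Symbolic Monitoring over Finite Data Theories: Polynomial or Exponential Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic monitor is perfect if it always knows exactly which values its streams can jointly take, given the imprecise readings received so far. Over a finite data domain this is possible with memory independent of the trace length, but the known bound is exponential in the number of streams. We ask for which data theories polynomial memory suffices, and we answer the question for all finite theories. We consider past-only Lola specifications whose if-then-else conditions are precisely read control inputs, with readings and assumptions that constrain the inputs of a single instant. If the operations of the theory can express conjunctions of every arity, some specifications need exponential memory. Otherwise every specification has a perfect monitor with polynomial memory, although one step may take exponential time. The reason is that, on a trace of any length, all but polynomially many readings can be replaced by guesses without changing the set of possible current values. The polynomial side includes nonlinear theories, such as words of fixed length with both addition and exclusive or.

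## 1 Introduction

This paper is about the amount of memory that exact monitoring under uncertainty requires. In stream runtime verification, a specification in a language such as Lola [7] defines output streams from input streams. Kallwies, Leucker and Sánchez [11] monitor such specifications under imprecise readings by storing symbolic constraints and *pruning* them after each step. They give two pruning strategies that lose no information and keep the memory independent of the trace length. For $m$ streams, the strategy for linear algebra stores $O(m^2)$ symbols, and the strategy for Booleans stores up to $2^{O(m)}$. We ask which property of a data theory is responsible for this gap.

*Example 1.* A system has $n$ components. The precisely read input $sel_j$ tells whether component $j$ takes part in the current operation. The input $err$ tells whether the operation failed. Consider

$$y_j := ite\big(sel_j,\; y_j[-1|\mathit{ff}]\circ err[now],\; y_j[-1|\mathit{ff}]\big)\qquad(1\le j\le n),$$

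and suppose that all values of $err$ are lost.

If $\circ$ is exclusive or, the possible values of $(y_1,\dots,y_n)$ form the span of the selection vectors seen so far. At most $n$ instants generate this span. At all others we may pretend that $err$ was false.

If $\circ$ is disjunction, the possible values are the unions of the selected sets. Different collections of $\lfloor n/2\rfloor$-element sets have different families of unions. A perfect monitor therefore needs $\binom{n}{\lfloor n/2\rfloor}$ bits. ∎

One might conclude that small memory requires linearity. We show that it does not. Words of a fixed length of at least two bits, with addition and exclusive or, also have perfect monitors with polynomial memory. Adding a right shift makes the cost exponential. What matters is whether a term can test that *all* of arbitrarily many arguments have a given value. No finite theory has an intermediate cost.

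*Related Work.* Later work on exact and approximate pruning concerns real-valued streams. Finkbeiner, Fränzle, Kohn and Kröger identify a fragment with exact constant-memory monitors under measurement noise [8], and use zonotope approximations outside it [9]. Like [9], we keep the conditions of if-then-else free of noise. We know of no earlier classification of finite theories by the memory needed for perfect monitoring.

Our dividing line is the algebraic property of *supernilpotence* [2]. Kearnes [13] characterized the finite algebras with few term functions in congruence modular varieties. We borrow twin monoids from that work and from Kearnes and Szendrei [14], whose higher snags are close to our conjunctions. We make no modularity assumption. Our group-theoretic constructions follow Barrington, Straubing and Thérien [4].

Károlyi and Szabó [12] and Aichinger [1] show that each value of a polynomial map of bounded degree is attained by changing few arguments. Those arguments depend on the value. Pruning needs one small set of arguments that serves exponentially many values at once. Finding it is our main step; the linear case is in the spirit of additive bases [3]. The dichotomy for the number of subalgebras of powers [5] draws a different line: every finite group has few subpowers, but only nilpotent groups are cheap to monitor.

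For past-only specifications with precise control inputs, and readings that constrain the inputs of one instant, we contribute: (1) a dichotomy between polynomial and exponential memory for all finite data theories (Theorem 1); (2) a proof that, on the polynomial side, only polynomially many uncertain instants matter (Theorem 2); and (3) the resulting classification of Boolean theories, finite groups and some word operations (Corollary 1). Proofs are collected in the appendix.

## 2 Preliminaries

A *finite data theory* $\mathcal A=(A,F)$ consists of a finite domain with $|A|\ge2$ and a finite set $F$ of operations on it. We fix a bound $r\ge2$ on their arities. Terms may use every element of $A$ as a constant. A *term map* $A^k\to A^l$ is a map given by $l$ terms. Constants hidden in asymptotic notation depend only on $\mathcal A$.

*Syntax.* A $\mathrm{Lola}_{\mathcal A}$ specification has Boolean *control inputs* and $m\ge2$ *data streams* of type $A$, each of which is an input or an output. Every output is defined by an expression

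$$E ::= c \;\mid\; s[now] \;\mid\; s[-1|c] \;\mid\; f(E,\dots,E)\;\mid\; ite(b,E,E).$$

Here $c\in A$, $f\in F$, $s$ is a data stream and $b$ is a control input. There are no cycles of $now$-references. Longer past offsets are expressed by additional streams. Branching on uncertain data is modelled by putting a suitable operation into $F$.

*Semantics.* The expression $s[-1|c]$ denotes the previous value of $s$, or $c$ at instant $0$. At instant $t$ the monitor observes the exact control inputs and a *reading*. A reading is a satisfiable constraint on the data inputs at $t$, and it includes any assumptions on these inputs. We write $X^t$ for its set of solutions. The *knowledge* $K^t\subseteq A^m$ is the set of value tuples of the data streams at $t$, over all runs compatible with the observations up to $t$.

*Monitors.* A *constraint* is a Boolean combination of equalities between terms. As in [11], its size is the number of occurrences of variables and constants. A constraint set defines a subset of $A^m$, with all variables other than the current stream values quantified existentially.

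A monitor stores a constraint set and updates it after each observation. It is *perfect* if the stored set always defines $K^t$. This agrees with the definition in [11], because every subset of $A^m$ is defined by a constraint. For the same reason, size $2^{O(m)}$ always suffices.

## 3 A Dichotomy for Perfect Monitoring

### 3.1 Conjunctions

**Definition 1 (Conjunction).** A term function $g\colon A^k\to A$ is a *conjunction* if, for some $a\ne b$, it is constant on $\{a,b\}^k\setminus\{(b,\dots,b)\}$ and has a different value at $(b,\dots,b)$. A theory is *conjunction-bounded* if for some $k\ge1$ it has no $k$-ary conjunction.

Disjunction is a conjunction in this sense, with the two truth values exchanged.

**Theorem 1.** *Let $\mathcal A$ be a finite data theory.*

*(a) If $\mathcal A$ is conjunction-bounded, there is a constant $c$ with the following property. Every $\mathrm{Lola}_{\mathcal A}$ specification with $m$ data streams has a perfect monitor that stores constraint sets of size at most $\lambda m^c$, on every trace whose readings have size at most $\lambda$ (where $\lambda\ge1$). Its step function is computable in space polynomial in $\lambda$ and the size of the specification.*

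*(b) Otherwise, for every large $m$ there is a specification of size $O(m)$, with $m$ data streams, for which every perfect monitor stores a constraint set of size $2^{\Omega(m)}$ on some trace. The readings of this trace have constant size.*

### 3.2 Two Sources of Exponential Memory

A *program* on $k$ registers is a finite sequence of instructions. Each instruction overwrites one register with a constant, with another register, or with an operation of $F$ applied to registers.

**Definition 2 (Wild theory).** The theory $\mathcal A$ is *wild* if at least one of the following holds.

- **(W1)** There is a *latch*: a term map $h\colon A^k\times A\to A^k$, values $a,b\in A$ and tuples $u\ne u'$ with $h(u,a)=u$ and $h(u,b)=h(u',a)=h(u',b)=u'$.
- **(W2)** There is a $\kappa$ such that, for every $n\ge1$, programs on $\kappa n$ registers compute at least $2^{2^n}$ different maps $A^{\kappa n}\to A^{\kappa n}$.

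**Lemma 1.** *If $\mathcal A$ is wild, the conclusion of Theorem 1(b) holds.*

### 3.3 Encoding Terms by Polynomials

Let $Y$ be an abelian group. A function $P\colon X_1\times\dots\times X_n\to Y$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ variables. A function *determines* another one if the second factors through the first. A *$C$-probe* of a term is one of its subterms, with at most $C$ subterm occurrences replaced by constants.

**Lemma 2.** *If $\mathcal A$ is not wild, there are constants $C,D\ge1$ and a squarefree $N$ with the following property. For every term $\tau(x_1,\dots,x_n)$ there is a function $P\colon A^n\to\mathbb Z_N^C$ of degree at most $D$ that determines $\tau$ and is itself determined by at most $C$ of the $C$-probes of $\tau$.*

In particular, there are then only $2^{O(n^D)}$ term functions of arity $n$. The clause about probes will ensure that $P$ inherits the limited flow of information through time that a specification imposes on $\tau$.

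The next lemma is a consequence of Chevalley's theorem, of the kind used in [1,12]. We combine several primes by the block method of Tardos and Barrington [16].

**Lemma 3.** *For squarefree $N$ and $D\ge1$ there is a polynomial $w$ with the following property. Let $P\colon X_1\times\dots\times X_n\to\mathbb Z_N^M$ have degree at most $D$, and let $x^0$ be any point. Then every value of $P$ is attained at a point that differs from $x^0$ in at most $w(M)$ coordinates.*

**Lemma 4.** *A finite data theory is conjunction-bounded if and only if it is not wild.*

*Remark.* Supernilpotence asks for a $k$ with the following property. Whenever two instances $f(x_1,\dots,x_k,c)$ and $f(x_1,\dots,x_k,c')$ of a term agree at all but one corner of a box $\prod_i\{a_i,b_i\}$, they also agree at the last corner. Here all arguments may be tuples. A $(k+1)$-ary conjunction violates this. Conversely, if $\mathcal A$ is not wild, Lemmas 2 and 3 give the property for $k>w(2C)$, since the pair of values at the last corner recurs at another one. So conjunction-bounded and supernilpotent theories coincide.

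## 4 Pruning at Work

In Example 1 with exclusive or, an instant can be dropped when its selection vector lies in the span of the others. For nonlinear functions we replace this argument by an induction on the degree. The induction uses the order of the instants.

**Definition 3 (Width).** Let $P$ be a function of the variables $x_1,\dots,x_n$. Two assignments to an interval of variables are *equivalent* if they give $P$ the same value under every assignment to the remaining variables. The function $P$ has *width at most $\rho$* if every interval has at most $2^\rho$ equivalence classes.

**Lemma 5.** *For squarefree $N$ and $D\ge0$ there is a polynomial $b_D$ with the following property. Let $Y$ be a finite abelian group of exponent dividing $N$. Let $P\colon X_1\times\dots\times X_n\to Y$, with finite sets $X_i$, have degree at most $D$ and width at most $\rho$, for an integer $\rho\ge1$. Then for every point $x^0$, all but $b_D(\rho)$ of the variables can be fixed to their values in $x^0$ without changing the image of $P$.*

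**Theorem 2.** *Let $\mathcal A$ be conjunction-bounded. Take a $\mathrm{Lola}_{\mathcal A}$ specification with $m$ data streams, any observations up to an instant $t$, and arbitrary guesses $g^s\in X^s$ for $s\le t$. Then there is a set $S$ of $m^{O(1)}$ instants such that replacing $X^s$ by $\{g^s\}$ for all $s\notin S$ leaves $K^t$ unchanged.*

### 4.1 Application to Concrete Theories

Call a theory *polynomial* or *exponential* according to the case of Theorem 1 that applies to it.

**Corollary 1.**

1. *A theory on the Booleans is polynomial if and only if all its operations are affine.*
2. *A finite group is polynomial if and only if it is nilpotent.*
3. *Words of a fixed length of at least two bits are polynomial with modular addition, exclusive or, left shift and masking by constants. With addition and right shift they are exponential.*
4. *For each $D\ge1$, the theory $(\mathbb Z_4,\{+,\ 2x_1\cdots x_D\})$ is polynomial, but some of its specifications need size $\Omega(m^D/\log m)$.*

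By item 1, the exponential size of the Boolean pruning strategy in [11] is unavoidable. By item 4, the exponent in Theorem 1(a) must depend on the theory.

### 4.2 Stronger Assumptions

The restriction on readings is necessary. In any theory, choose two constants as truth values. Declare the flags $y_j$ of Example 1 to be inputs, and state their equations for $\circ=\vee$ as assumptions. These assumptions are Boolean combinations of equalities that look back one instant, and they produce the same knowledge sets as before. Alternatively, let output streams delay the flags, so that the assumptions relate current inputs to current outputs. With either kind of assumption, every finite theory needs exponential memory.

## 5 Conclusion

For past-only specifications with precise control and readings on the inputs of single instants, perfect monitoring over a finite theory costs either polynomial or exponential memory. The expressibility of conjunctions decides which.

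Two questions remain open. (1) Our monitor finds its next constraint set by exhaustive search. Can the update be done in polynomial time? (2) Does Lemma 5 hold without the width hypothesis, with a bound polynomial in $\log|Y|$? This would extend the pruning from unfolded specifications to arbitrary systems of defining equations.

## References

1. E. Aichinger. Solving systems of equations in supernilpotent algebras. arXiv:1901.07862.
2. E. Aichinger, N. Mudrinski. Some applications of higher commutators in Mal'cev algebras. Algebra Universalis 63, 2010.
3. N. Alon, N. Linial, R. Meshulam. Additive bases of vector spaces over prime fields. J. Combin. Theory A 57, 1991.
4. D. A. M. Barrington, H. Straubing, D. Thérien. Non-uniform automata over groups. Inf. Comput. 89, 1990.
5. J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. Trans. AMS 362, 2010.
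6. C. Chevalley. Démonstration d'une hypothèse de M. Artin. Abh. Math. Sem. Univ. Hamburg 11, 1935.
7. B. D'Angelo et al. LOLA: Runtime monitoring of synchronous systems. TIME 2005.
8. B. Finkbeiner, M. Fränzle, F. Kohn, P. Kröger. Stream-based online and offline monitoring under measurement noise. arXiv:2608.13211.
9. B. Finkbeiner, M. Fränzle, F. Kohn, P. Kröger. Cutting corners on uncertainty: Zonotope abstractions for stream-based runtime monitoring. arXiv:2601.11358.
10. R. Graham, B. Rothschild, J. Spencer. Ramsey Theory, 2nd ed. Wiley, 1990.
11. H. Kallwies, M. Leucker, C. Sánchez. Symbolic runtime verification for monitoring under uncertainties and assumptions. ATVA 2022. arXiv:2207.05678.
12. G. Károlyi, C. Szabó. Evaluation of polynomials over finite rings via additive combinatorics. arXiv:1809.06543.
13. K. Kearnes. Congruence modular varieties with small free spectra. Algebra Universalis 42, 1999.
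14. K. Kearnes, Á. Szendrei. Is supernilpotence super nilpotence? arXiv:1907.03216.
15. I. Simon. Factorization forests of finite height. Theor. Comput. Sci. 72, 1990.
16. G. Tardos, D. A. M. Barrington. A lower bound on the mod 6 degree of the OR function. Comput. Complexity 7, 1998.

## A Missing Proofs

### A.1 Proof of Lemma 1

The specification has one data input $x$, register streams $y_1,\dots,y_R$, operand streams $o_1,\dots,o_r$ and a stream $res$. Thus $R=m-r-2$. By a chain of $ite$, each $o_i$ selects the previous value of some register. The stream $res$ selects $x$, a constant, $o_1$, or an operation applied to the operands. Each register takes the value of $res$ or keeps its own.

This specification has size $O(m)$. Suitable control inputs make it run any program and load uncertain values along the way. Any fixed term map can be evaluated with a constant number of scratch registers.

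Under (W1), set up $n=\Omega(m)$ latches in state $u$. Let $\mathcal S$ be a collection of $\lfloor n/2\rfloor$-element sets of latches. For each set in $\mathcal S$, load a value with the reading $x=a\vee x=b$ and feed it to the latches in that set. The possible sets of latches in state $u'$ are then the unions of members of $\mathcal S$, and these unions determine $\mathcal S$.

Under (W2), let $n=\lfloor R/2\kappa\rfloor$. Load $\kappa n$ unknown values, copy them, and run a program on the copy. The knowledge about these registers is the graph of the computed map.

In both cases there are $2^{2^{\Omega(m)}}$ different knowledge sets. Chains of negations or unary operations can be shortened to constant length. So constraint sets of size at most $s$ define at most $2^{O(s\log(s+m))}$ subsets of $A^m$. Hence some knowledge set needs $s=2^{\Omega(m)}$. ∎

### A.2 Proof of Lemma 2

Assume that $\mathcal A$ is not wild. We first show that certain group-valued term maps have bounded degree. We then encode every term by boundedly many of them.

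A *family* on $A^k$ is a term map $A^k\times A^n\to A^k$. We regard it as assigning a map $c(z)\colon A^k\to A^k$ to each parameter tuple $z$. Its *range* is the set of these maps. Families can be composed using disjoint parameters, so the ranges on $A^k$ form a finite monoid under setwise composition.

For an idempotent term map $e$ on $A^k$, the *twin monoid* is

$$G_e=\{ege : g \text{ and } e \text{ lie in a common range}\}.$$

It has identity $e$ and acts faithfully on $U=e(A^k)$.

**Claim 1.** *$G_e$ is a nilpotent group.*

*Proof.* Suppose that some element of $G_e$ does not permute $U$. Then some family $c=ece$ has both $e$ and a non-permutation of $U$ in its range. Change one parameter at a time to get a one-parameter family in which $c(a)$ permutes $U$ and $c(b)$ does not. Replace $c$ by a power for which both maps are idempotent. Now $c(a)$ is the identity on $U$, and $c(b)$ moves some $u\in U$ to a point $u'\in U$ that it fixes. This is a latch, a contradiction. So $G_e$ is a group.

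We record three facts.

- **(F1)** If a family $c=ece$ has one value $g$ in $G_e$, then all its values lie in $G_e$. Indeed, the range of $c(z)g^{-1}$ contains $e$.
- **(F2)** $G_e$ is a range. For each $g\in G_e$ choose a $G_e$-valued family $c_g$ that takes the values $e$ and $g$, and compose all the $c_g$ with disjoint parameters.
- **(F3)** There are tuples $\mathbf 0,\mathbf 1$ such that, for all $g,g'\in G_e$, some family sends $\mathbf 0$ to $g$ and $\mathbf 1$ to $g'$. Obtain $\mathbf 0$ and $\mathbf 1$ by concatenating the parameter tuples that give $e$ and $g$ in the families $c_g$. Then use $g\,c_{g^{-1}g'}$.

Call a function $\{\mathbf 0,\mathbf 1\}^n\to G_e$ *realized* if a program that holds the $n$ argument tuples in read-only registers applies the function's value to $k$ work registers. The program may use a fixed number of scratch registers, independent of $n$. The realized functions form a group under pointwise composition. If there are at least $2^{2^n}$ of them for every $n$, then (W2) holds.

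If $G_e$ is not nilpotent, it has a nontrivial subgroup $H=[H,G_e]$. For $j\le n$, $\xi\in\{\mathbf 0,\mathbf 1\}^j$ and $h\in H$, consider the function that equals $h$ on arguments starting with $\xi$ and equals $e$ elsewhere. We claim that it is realized. For $j=0$ it is constant. For the step, take commutators with the functions of argument $j+1$ given by (F3); the commutators $[h,g]$ generate $H$. Thus all functions into $H$ are realized, and (W2) holds, a contradiction. ∎

**Claim 2.** *Let $E=E^2$ be a range and $e\in E$ an idempotent. Write $[f]=efe\in G_e$ for $f\in E$. Then for $f_1,\dots,f_n\in E$ with $n\ge2$,*

$$f_1\cdots f_n=f_1[f_1]^{-1}\,[f_1\cdots f_n]\,[f_n]^{-1}f_n, \tag{1}$$

$$[f_1\cdots f_n]=[f_1f_2]\,[f_2]^{-1}\,[f_2f_3]\cdots[f_{n-1}]^{-1}\,[f_{n-1}f_n]. \tag{2}$$

*Proof.* The rank of a map is the size of its image. For $f\in E$, the map $[f]$ has the rank of $e$, so $\operatorname{rank}f\ge\operatorname{rank}fe\ge\operatorname{rank}e$. By symmetry, all idempotents of $E$ have the same rank. Every $f\in E$ is a product of more than $|E|$ elements of $E$. Two prefixes of this product coincide, so $f$ factors through an idempotent. Hence the three ranks are equal, and $f$ and $fe$ have the same image.

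Given $y$, choose $y'$ with $f(y)=fe(y')$. Then $[f]^{-1}f(y)=[f]^{-1}[f](y')=e(y')$. Therefore $f=f[f]^{-1}f$. Substituting this identity for the two outer factors gives (1). Substituting it for the inner factors gives (2). ∎

A finite nilpotent group is the direct product of its Sylow subgroups. We write $g_p$ for the $p$-component of $g$. It is a fixed power of $g$.

**Claim 3.** *For each $k$ there is a $D$ with the following property. If $c$ is a $G_e$-valued family on $A^k$, $p$ is a prime and $\chi\colon G_e\to\mathbb F_p$ is any function, then $z\mapsto\chi(c(z)_p)$ has degree at most $D$.*

*Proof.* A *difference on a set $Z$ of variables* is the alternating sum of a function over a box with two values for each variable in $Z$ and one value for every other variable. By Möbius inversion, the degree is at most $D$ exactly when all differences on more than $D$ variables vanish. A nonzero difference on $Z$ yields a nonzero difference on every subset of $Z$.

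Rename the occurrences of parameters in $c$ apart, obtaining $\tilde c$, and put $c'=e\tilde ce$. By (F1), $c'$ is $G_e$-valued. Identifying variables does not raise the degree, so it suffices to treat $c'$. Suppose that $\chi(c'(z)_p)$ has a nonzero difference on $Z$, with $|Z|>kr^L$ for a large constant $L$.

*Reduction to a word.* One of the $k$ terms of $\tilde c$ has more than $r^L$ leaves in $Z$. Descend from its root, always entering a child with the most such leaves. At least $L$ nodes on this path have a side subtree that meets $Z$. Choose one variable $z_1,\dots,z_L$ in a side subtree at each of $L$ such nodes. Fix the other parameters so that a difference on $\{z_1,\dots,z_L\}$ remains nonzero. Using one extra coordinate for the value along the path, we get

$$c'=\beta\,\sigma_1(z_1)\cdots\sigma_L(z_L)\,\alpha .$$

Here the $\sigma_i$ are families on $A^{k+1}$, and $\alpha=\alpha e$ and $\beta=e\beta$ are term maps.

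Put $\ell=2\,(|A|^{k+1})!$. By Ramsey's theorem, for large $L$ there are consecutive nonempty blocks $f_0,\dots,f_{\ell+1}$ of the $\sigma_i$ with the same idempotent range $E$. Fix all parameters outside $f_1,\dots,f_\ell$, keeping a nonzero difference on the set of all remaining ones. Choose an idempotent $e'\in E$. By (1),

$$c'=\Phi(h),\qquad h=[f_0\cdots f_{\ell+1}]\in G_{e'},\qquad \Phi(g)=\beta' g\alpha',$$

for fixed term maps $\alpha'=\alpha'e$ and $\beta'=e\beta'$. By (F1) and (F2), $\Phi$ maps all of $G_{e'}$ into $G_e$.

*The element $\Phi(g)_p$ depends only on $g_p$.* Suppose not. Then there are $g,g'\in G_{e'}$, where $g'$ has order $q$ coprime to $p$, such that

$$\phi(i)=\Phi(g)_p^{-1}\,\Phi(gg'^{\,i})_p$$

is not constant on $\mathbb Z_q$. The values of $\phi$ generate a nontrivial $p$-group, which has a homomorphism $\eta$ onto $\mathbb F_p$. Since $\phi(0)=e$, the function $\eta\phi$ is not constant.

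Identify $\mathbf 0,\mathbf 1$ with $0,1$. By (F3) for $G_{e'}$, all functions $x\mapsto\phi(a\cdot x+b)$ with $a\in\mathbb Z_q^n$ and $b\in\mathbb Z_q$ are realized. Extend $\mathbb F_p$ by a primitive $q$-th root of unity $\zeta$. The function $\eta\phi$ has a nonzero Fourier coefficient at some $j\ne0$. So the span of the functions $\eta\phi(a\cdot x+b)$ contains $\zeta^{j\,a\cdot x}$ for every $a\in\{0,1\}^n$. These $2^n$ functions on $\{0,1\}^n$ are linearly independent, because $\zeta^j\ne1$.

The span over $\mathbb F_p$ therefore also has dimension $2^n$. Since $\eta$ turns products into sums, at least $p^{2^n}$ functions are realized. This gives (W2), a contradiction.

*Bounding the degree.* We now know that $\chi(c'(z)_p)$ is a function of $h_p$. By (2), $h_p$ is a product $g_1g_2\cdots$ in the Sylow $p$-subgroup $G'$ of $G_{e'}$, and each factor depends on at most two blocks.

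Extend the function of $h_p$ linearly to the group algebra $\mathbb F_p[G']$, and expand $\prod_i(1+(g_i-1))$. The augmentation ideal of this algebra is nilpotent, so its $|G'|$-th power is zero. Each surviving summand thus depends on fewer than $2|G'|\le\ell$ blocks. Hence every difference on all parameters of $f_1,\dots,f_\ell$ vanishes, a contradiction. So $D=kr^L$ works. ∎

We turn to the term $\tau$. We may assume that each variable occurs only once, because identifying variables preserves the statement of the lemma.

For a node $v$, let $\tau_v$ be its subterm and $R_v\subseteq A$ the set of values of $\tau_v$. For $a,b\in R_v$, write $a\mathrel{\theta_v}b$ if replacing $\tau_v$ by $a$ or by $b$ turns $\tau$ into the same function of the other variables. The *type* of $v$ is $(R_v,\theta_v)$. Let $s_0$ be the number of possible types over $A$, and let $k_0=rs_0+1$.

Write $a\approx b$ if $c(a)=c(b)$ for every one-parameter family $c$ on $A^k$, $k\le k_0$, whose values lie in some $G_e$. Call $v$ *coarse* if $a\approx b$ implies $a\mathrel{\theta_v}b$ for all $a,b\in R_v$.

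**Claim 4.** *If $v$ has two incomparable descendants $v_1,v_2$ of its own type $(R,\theta)$, then $v$ is coarse.*

*Proof.* Write $\tau_v=o(\tau_{v_1},\tau_{v_2},z)$ and $o_{a,z}(y)=o(y,a,z)$. The set $T$ of all $o_{a,z}$ with $a\in R$ is a range. Since $v$ and $v_1$ have the same type, we have:

- (i) $R=\bigcup_{f\in T}f(R)$;
- (ii) for $y,y'\in R$, $y\mathrel\theta y'$ holds exactly when $f(y)\mathrel\theta f(y')$ for all $f\in T$.

Both statements pass to powers of $T$. Choose $j\ge2$ such that $E=T^j$ is idempotent, and choose an idempotent $e\in E$.

Let $a\approx b$ in $R$. Fix $z$, maps $f,h\in E$ and $g\in T^{j-1}$. The family $u\mapsto e\,f\,o_{u,z}\,g\,h\,e$ is $G_e$-valued by (F1), so it has the same value at $a$ and at $b$. Equation (1) gives $f\,o_{a,z}\,gh=f\,o_{b,z}\,gh$.

By (i), every $y\in R$ lies in the image of some $gh$. So $f(o(y,a,z))=f(o(y,b,z))$ for all $f\in E$. By (ii), $o(y,a,z)\mathrel\theta o(y,b,z)$. This holds for all $y\in R$ and all $z$, so $a\mathrel{\theta_{v_2}}b$. Since $\theta_{v_2}=\theta_v$, the node $v$ is coarse. ∎

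*Evaluating $\tau$ with few registers.* Cut $\tau$ at its topmost coarse nodes, making them leaves. By Claim 4, in every subtree of the cut tree the inner nodes that share the type of its root lie on one path. Evaluate along this path, keeping at most $r-1$ values while a side subtree is evaluated. The inner nodes of a side subtree have fewer types. By induction, $k_0$ registers suffice.

Each step either applies an operation or loads $\tau_v$ for a leaf $v$ of the cut tree. The steps are families on $A^{k_0}$ with disjoint parameters, and their composition determines $\tau$.

*Selecting boundedly many items.* Simon's theorem [15] says the following. Given a morphism from words to a finite monoid $\mathcal M$, every nonempty word has a factorization tree of height $O(|\mathcal M|)$ whose leaves are its letters. Each inner node either has two children, or has children that all map to one idempotent.

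Apply this to the word of steps, mapping each word to its range. At a node with two children, the composed map is determined by the maps of the children. At any other inner node, by (1), it is determined by the first child, the last child and one group element $[f_1\cdots f_n]$. So $\tau$ is determined by boundedly many *selected* steps and boundedly many group-valued families $c_j$. Each $c_j$ has the form $[f]$ for a segment $f$ of the word.

For a selected step that loads a coarse node $v$, the $\approx$-class of $\tau_v$ is enough. To see this, let $x$ and $x'$ agree on all $c_j$, on the selected variable leaves, and on these classes. For one selected coarse node at a time, overwrite the variables below it in $x$ by their values in $x'$. This preserves $\tau$, because the node is coarse. It preserves every $c_j$, by (F1) and the definition of $\approx$. At the end the two points agree on all selected steps and all $c_j$. Hence $\tau(x)=\tau(x')$.

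The class of $\tau_v$ is in turn determined by at most $|A|^2$ group-valued families $c(\tau_v)$. Thus $\tau$ is determined by boundedly many variables and group-valued families.

*Defining $P$.* Let $N$ be the product of the primes up to $|A|^{k_0}$, and embed each corresponding $\mathbb F_p$ additively in $\mathbb Z_N$. Let $P$ list the indicator functions of the values of the selected variables, and the $\mathbb F_p$-valued indicator functions of the values of the $p$-components of the families. Then $P$ determines $\tau$. It has boundedly many coordinates, and it has bounded degree by Claim 3.

Finally, the selected variables and the terms $\tau_v$ are probes. A segment $f$ is determined by its results on the $|A|^{k_0}$ possible initial register contents. Each coordinate of such a result is a constant, or a subterm in which at most $k_0$ previously evaluated subterms are replaced by constants. So boundedly many $k_0$-probes determine $P$. ∎

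### A.3 Proof of Lemma 3

It suffices to find $w$ such that, for $n>w(M)$, every $P\colon\{0,1\}^n\to\mathbb Z_N^M$ of degree at most $D$ has a point $x\ne0$ with $P(x)=P(0)$. Indeed, if a preimage differs from $x^0$ in more than $w(M)$ coordinates, some nonempty set of these can then be reset without changing the value.

We use induction on the number of prime factors of $N$. For $N=1$ take $w=0$. Let $N=pN'$, let $w'$ work for $N'$, and put $j=w'(M)+1$.

By Chevalley's theorem [6], polynomials over $\mathbb F_p$ without constant terms have a nonzero common root if the number of variables exceeds the sum of their degrees. Substituting $x_i^{p-1}$ for $x_i$ yields a root with entries in $\{0,1\}$, at the cost of a factor $p-1$ in the degrees.

Choose nonempty blocks $B_1,\dots,B_j$ of variables in turn, each from a fresh pool of $pDMj^D$ variables. Identify sets with their indicator vectors. We require that

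$$P(u+B_i)\equiv P(u)\pmod p$$

for every union $u$ of at most $D$ earlier blocks. These are at most $Mj^D$ equations of degree at most $D$, so $B_i$ exists. The difference of the two sides has degree at most $D$ in the indicators of the earlier blocks. It therefore vanishes for all unions $u$.

So $P$ is constant modulo $p$ on the unions of blocks. By induction, some nonempty union has the value $P(0)$ modulo $N'$. Hence $w(M)=pDMj^{D+1}$ works. ∎

### A.4 Proof of Lemma 4

Suppose that $\mathcal A$ is not wild. By Lemmas 2 and 3, for $k>w(C)$ the value of a $k$-ary term at $(b,\dots,b)$ recurs at another point of $\{a,b\}^k$. So there is no $k$-ary conjunction.

Conversely, suppose that there is no $k$-ary conjunction. Then there is no latch: feeding it $k$ values from state $u$, and reading a coordinate in which $u$ and $u'$ differ, would give a conjunction.

To exclude (W2) we use the finite unions theorem [10]. It gives a $W$ with the following property. Every colouring of the nonempty subsets of a $W$-element set with $|A|$ colours has $k$ disjoint nonempty sets whose nonempty unions all have one colour.

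Fix $a\in A$. Let $f\ne g$ be term functions, and let $x$ be a point of disagreement with the fewest coordinates different from $a$. Suppose that $W$ coordinates of $x$ have the same value $b\ne a$. Colour each nonempty set of them by the value of $f$ after that set is reset to $a$. By minimality, this is also the value of $g$.

Take $k$ sets as in the theorem. One of $f(x)$ and $g(x)$ differs from their common colour. In that function, identify the variables within each set and fix the others as in $x$. The result is a $k$-ary conjunction, a contradiction.

So a term function is determined by its values at the points with fewer than $|A|W$ coordinates different from $a$. Hence there are $2^{n^{O(1)}}$ term functions of arity $n$, and (W2) fails. ∎

### A.5 Proof of Lemma 5

Let $\mathrm{Im}_i$ be the image of $P$ on the points with $x_i=x^0_i$. Call $x_i$ *redundant* if $\mathrm{Im}_i$ is the whole image. Fixing a variable raises neither the degree nor the width. So it suffices to find a redundant variable whenever $n>b_D(\rho)$. We use induction on $D$, with $b_0=0$.

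Let $D\ge1$. The image of $P$ has at most $2^\rho$ elements. A random homomorphism $Y\to\mathbb Z_N$ separates two given elements with probability at least $1/2$. So some homomorphism $Y\to\mathbb Z_N^{2\rho}$ is injective on the image, and we may assume that $Y=\mathbb Z_N^{2\rho}$. With $w=w(2\rho)$ from Lemma 3, put

$$J=(2w+3)(w+1),\qquad b_D(\rho)=J\,\big(b_{D-1}(\rho)+1\big).$$

Choose $J$ disjoint intervals of $b_{D-1}(\rho)+1$ variables each. We call them *windows*.

For a window $I$, write a point as $(\xi,u)$, where $\xi$ is its part in $I$. Let $u^0$ be the part of $x^0$ outside $I$. Let $Q_I(\xi)$ be the function

$$u\mapsto P(\xi,u)-P(\xi,u^0).$$

Then $Q_I$ takes values in a finite abelian group of exponent dividing $N$. It has degree at most $D-1$, because the summands of $P$ that involve only $I$ cancel. It has width at most $\rho$, because assignments equivalent for $P$ are equivalent for $Q_I$. By induction, some variable of $I$ is redundant for $Q_I$.

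If $Q_I(\xi)=Q_I(\xi')$, then $P(\xi',u)-P(\xi,u)$ does not depend on $u$. We call such a constant a *shift* of $I$. Consider the subgroup

$$Y_0=\{z\in Y:\ \mathrm{Im}_i+z=\mathrm{Im}_i\text{ for every } i\}.$$

Suppose that all shifts of some window $I$ lie in $Y_0$, and let $x_i$ be redundant for $Q_I$. For every point $(\xi,u)$ there is a $\xi'$ with $\xi'_i=x_i^0$ and $Q_I(\xi')=Q_I(\xi)$. Then $P(\xi,u)\in P(\xi',u)+Y_0\subseteq\mathrm{Im}_i$. So $x_i$ is redundant for $P$, and we are done.

Otherwise every window $I$ has a shift $z_I\notin Y_0$, obtained by changing some $\xi_I$ to some $\xi'_I$. We show that this is impossible.

First, some window $I^*$ has the following property.

> $(*)$ For every set $B$ of at most $w+1$ windows, $-z_{I^*}$ is congruent modulo $Y_0$ to the sum of the $z_I$ over some set of windows disjoint from $B$.

If not, each window $I$ has a set $B_I$ for which this fails. Join $I$ to the other members of $B_I$. Every subgraph of the resulting graph has average degree at most $2w+2$. So the graph is $(2w+3)$-colourable and has an independent set of $w+1$ windows.

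The group $Y/Y_0$ embeds in $\mathbb Z_N^{2\rho}$. By Lemma 3, the sum of the $w+1$ shifts of these windows is congruent to a sum of at most $w$ of them. The remaining ones form a nonempty set with sum in $Y_0$. For any $I$ in this set, the other members avoid $B_I$ and sum to $-z_I$ modulo $Y_0$. This contradicts the choice of $B_I$, and $(*)$ follows.

Now take any $i$ and any $y\in\mathrm{Im}_i$. Apply Lemma 3 to $P$ with $x_i$ fixed, treating each window as one variable. It gives a preimage of $y$ that has $x_i=x_i^0$ and equals $\xi_I$ on all windows $I$ outside a set $B$. The set $B$ has at most $w+1$ windows and includes the window of $x_i$, if there is one.

Change $\xi_I$ to $\xi'_I$ on the windows provided by $(*)$. Each change adds $z_I$, whatever the other variables are. Since $\mathrm{Im}_i$ is invariant under $Y_0$, we get $y-z_{I^*}\in\mathrm{Im}_i$. So translation by $-z_{I^*}$ maps each finite set $\mathrm{Im}_i$ into itself, and hence onto itself. This gives $z_{I^*}\in Y_0$, a contradiction. ∎

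### A.6 Proof of Theorem 2

By Lemma 4, $\mathcal A$ is not wild. Resolve every $ite$ using the observed control inputs. Unfold the streams at instant $t$ into terms $\tau_1,\dots,\tau_m$ over the data inputs. Let $P$ be the tuple of the functions that Lemma 2 gives for these terms.

Regard all data inputs at instant $s$ as one variable with domain $X^s$. Then $P$ has degree at most $D$, and $K^t$ is obtained by applying a fixed map to the image of $P$. By Lemma 5, it suffices to show that $P$ has width $m^{O(1)}$.

Fix an interval $[s,s']$ of instants and unfold in three stages:

$$\tau_j=\alpha(x^{>s'},\beta_1,\dots,\beta_m),\qquad \beta_l=\beta_l(x^{[s,s']},\gamma_1,\dots,\gamma_m).$$

Here $\beta_l$ is the $l$-th stream at instant $s'$. The term $\gamma_l$ is the $l$-th stream at instant $s-1$; it involves only earlier inputs and is absent if $s=0$.

Replacing a subterm occurrence by a constant alters at most one occurrence of a $\beta_l$ and one occurrence of a $\gamma_l$. Passing to a subterm creates at most one further variant of each. So every $C$-probe has the same three-stage form, with at most $m'=m+C+1$ terms $\beta'_l$ and at most $m'$ terms $\gamma'_l$.

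An assignment $\xi$ to the interval affects the probe only through the functions $\beta'_l(\xi,\cdot)$. These are at most $m'$ term functions of arity at most $m'$. By the count after Lemma 2, there are $2^{O(m^{D+1})}$ possibilities for them. Since $P$ is determined by at most $Cm$ probes, its width is $O(m^{D+2})$. ∎

### A.7 Proof of Theorem 1

Part (b) follows from Lemmas 4 and 1.

For part (a), take the set $S$ from Theorem 2. Introduce fresh variables for the $n\le m|S|$ input values at these instants, and keep their readings. The readings have total size at most $\lambda|S|$.

Once the guesses are substituted, each stream value at $t$ is a term function of the $n$ fresh variables. By Lemma 2, it is obtained by adding $O(n^D)$ tables of constant size and decoding the sum. Represent elements of $\mathbb Z_N^C$ by constantly many further fresh variables. Then each table, each addition and the decoding are constraints of constant size. So $K^t$ has a definition of size $\lambda m^{O(1)}$.

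The set $K^{t+1}$ depends only on $K^t$ and the next observation. The monitor stores a smallest constraint set that defines it. It finds one by enumerating candidates in order of size, with unary chains shortened as in A.1. Testing a candidate only requires quantifying over polynomially many variables with domain $A$. Polynomial space therefore suffices. ∎

### A.8 Proof of Corollary 1

For the positive statements in items 1–3, it suffices to show that every term is determined by boundedly many functions of bounded degree into prime fields. Lemma 3 then excludes large conjunctions.

1. Affine terms have degree one. A non-affine operation restricts to a binary operation $((x\oplus\alpha)\wedge(y\oplus\beta))\oplus\gamma$. If this is monotone, it is $\wedge$ or $\vee$. Otherwise it restricts to negation, and then it yields $\wedge$.

2. In a nilpotent group, the expansion at the end of Claim 3 bounds the degree of every $\mathbb F_p$-valued function of the $p$-component of a term. In any group, $G_{\mathrm{id}}$ contains the left translations. So a non-nilpotent group is wild, by Claim 1.

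3. Number the bits from $0$. By induction on terms, bit $j$ has degree at most $2^j$ over $\mathbb F_2$. For addition, this holds because the carry into bit $j+1$ is quadratic in three functions of degree at most $2^j$. The other operations are immediate. With a right shift, the term $(x+y)\gg1$ computes $\wedge$ on $\{0,1\}$.

4. Every term is an affine function plus twice a polynomial of degree at most $D$. So it has degree at most $D$ as a function into $\mathbb Z_4$, whereas a $k$-ary conjunction has degree $k$. Programs on $n+O(1)$ registers compute all $2^{\binom nD}$ sums of distinct multilinear monomials $2x_{i_1}\cdots x_{i_D}$. The argument of A.1 then gives $2^{\Omega(m^D)}$ knowledge sets, and hence size $\Omega(m^D/\log m)$. ∎
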